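\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{proposition}{\bf Proposition}
\newtheorem{definition}{\bf Definition}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\ph}{\widehat{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ub}{\overline{\mathbf{u}}}
\newcommand{\Ub}{\overline{U}}
\newcommand{\Gt}{\widetilde{\mathcal{G}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Mode-based Representation of Graph Clusters in $\ell_p$,\\ with a Sharp Eigenvalue-ratio Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately the first $q$ eigenvectors (modes) of a graph Laplacian $L$ represent the clusters of the graph. Zhang, Sadler, Blum and Bhattacharya bounded the mean-square error by the weight leaving the clusters. Their bound comes from the inequality $\|f-Pf\|_2\le\|Lf\|_2/\lambda_q$, where $P$ projects onto the modes. We extend this inequality to every $\ell_p$ norm, $1<p<\infty$, under a condition on the ratio $\lambda_q/\lambda_{q-1}$ alone. The constants do not depend on the size of the graph, the number of clusters or their sizes. We also determine the required ratio to first order: as $p\to\infty$, a ratio of $(\frac12+\varepsilon)p$ is enough, while at $(\frac12-\varepsilon)p$ the inequality can fail by an arbitrarily large factor. As a consequence, the original bound remains true, for every graph and every partition, when the error at each vertex carries an exponential weight. We deduce a guarantee for individual barrier edges.
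\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{e} consider the problem of describing the clusters of a graph by the lowest eigenvectors of its Laplacian. Such descriptions underlie spectral clustering. In \cite{ZSBB} they are used to select the edges that should be weakened to slow the spread of a virus or a message between communities. The main theorem of that paper, \cite[Proposition~1]{ZSBB}, states that every partition $\Gt$ of an $n$-vertex graph $G$ into $q$ clusters satisfies
\begin{equation}\label{eq:source}
\mathrm{modaldist}_G(\Gt)\le\frac1{\lambda_q}\sqrt{\frac{2}{n-q}}\;\mathrm{avgrelout}_G(\Gt).
\end{equation}
The left side is a root-mean-square distance between the cluster indicators and the span of the first $q$ modes. The right side measures the weight leaving the clusters.

A mean-square bound allows the error to be concentrated on a few vertices. This matters for containment, where one overlooked edge can carry an infection into a new cluster. It is therefore natural to ask when the same estimate holds in $\ell_p$ for large $p$. We show that the answer is governed by $\lambda_q/\lambda_{q-1}$, and we locate the threshold.

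\subsection{Related Work}

Inequality \eqref{eq:source} is a residual estimate of Davis--Kahan type \cite{DK}, and Bhattacharya \cite{Bh} later refined such estimates for normal matrices. The structure theorem of Peng, Sun and Zanetti \cite{PSZ} bounds the corresponding error for the normalized Laplacian by conductance divided by $\lambda_q$. It was strengthened in \cite{MS} and \cite{TZ}. All of these are $\ell_2$ bounds.

The closest result outside $\ell_2$ that we know of is due to Boedihardjo, Deng and Strohmer \cite{BDS}. Let $\delta$ be the largest inter-cluster degree of a vertex, $\lambda_{\rm in}$ the smallest algebraic connectivity of a cluster, and $n_{\min}$ the smallest cluster size. They bound every row of the error in the spectral embedding by $O(\delta\ln n/(\lambda_{\rm in}\sqrt{n_{\min}}))$, provided that
\begin{equation}\label{eq:bds}
\lambda_{\rm in}\ge16\,(1+n/n_{\min})\,\delta\ln n .
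\end{equation}
This hypothesis constrains every vertex, and it becomes stronger with the number of clusters, since $n/n_{\min}\ge q$. They also bound $L$ from below in $\ell_\infty$ on any invariant subspace. That controls $(I-P)f$ by $(I-P)Lf$, and passing to $Lf$ still requires a bound on the projection $P$.

A spectral gap immediately above the eigenvalue zero is known to pass from $\ell_2$ to $\ell_p$ \cite{CGR,CPR}. This is the case $\lambda_{q-1}=0$ of our problem, in which $P$ is an averaging operator and hence a contraction. In general the $\ell_p$ spectrum of a Markov generator depends on $p$ \cite{DST,KS}, although it does not on graphs of uniformly subexponential growth \cite{BHK}. We are not aware of an earlier quantitative threshold for a gap between two positive eigenvalues on arbitrary graphs.

We use several known tools. These are the Stroock--Varopoulos inequality \cite{St,Va}, two-point estimates for complex functions of the kind used in \cite{LP}, and contour integrals for spectral projections \cite{Kato}. Transferring an $\ell_2$ gap to $\ell_p$ through the power map $f\mapsto|f|^{p/2}\operatorname{sgn}f$ is also an established idea, see \cite{Mat}. The weighted paths in our examples are discrete analogues of the cusps studied in \cite{DST}.

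\subsection{Contributions and Overview of Paper}

Proposition~\ref{prop:lp} is an $\ell_p$ version of the inequality behind \eqref{eq:source}, with explicit constants that involve neither $n$ nor $q$. Its only hypothesis is a lower bound on $\lambda_q/\lambda_{q-1}$. Proposition~\ref{prop:sharp}, our main result, lowers the required ratio to $(\frac12+o(1))p$, and Proposition~\ref{prop:lower} shows that the constant $\frac12$ is optimal. Proposition~\ref{prop:exp} strengthens \eqref{eq:source} itself without adding any hypothesis. It shows that the number of badly represented vertices decays exponentially in the gap, where the $\ell_2$ bounds give polynomial decay.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} explains the threshold informally and then states the upper bounds. Section~\ref{sec:barrier} applies them to barrier edges, and Section~\ref{sec:lower} gives the lower bounds. We conclude in Section~\ref{sec:concl}. The proofs are in the Appendix.

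\section{Preliminaries}\label{sec:prelim}

Let $G$ have a vertex set $V$ of size $n$, symmetric edge weights $A_{xy}\ge0$ and vertex masses $\mu_x>0$. For $f,g:V\to\mathbb C$ put
\[
(Lf)(x)=\frac1{\mu_x}\sum_yA_{xy}\big(f(x)-f(y)\big),\qquad
\ip fg=\sum_x\mu_xf(x)\overline{g(x)},\qquad
\|f\|_p^p=\sum_x\mu_x|f(x)|^p .
\]
For an operator, $\|\cdot\|_p$ is the induced norm. \emph{Unit masses}, $\mu\equiv1$, give the Laplacian $D-A$ of \cite{ZSBB}. Taking the degrees as masses gives the normalized Laplacian.

Let $0=\lambda_0\le\dots\le\lambda_{n-1}$ be the eigenvalues of $L$, with real orthonormal modes $\mathbf u_0,\dots,\mathbf u_{n-1}$. Throughout, $1\le q<n$ and $\lambda_q>0$. Define
\[
Pf=\sum_{k<q}\ip f{\mathbf u_k}\mathbf u_k,\qquad
Tf=\sum_{k\ge q}\lambda_k^{-1}\ip f{\mathbf u_k}\mathbf u_k .
\]
Since $TL=I-P$, we have
\begin{equation}\label{eq:l2}
\|f-Pf\|_2\le\|Lf\|_2/\lambda_q .
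\end{equation}
For $1<p<\infty$ let $p'=p/(p-1)$ and
\[
\ph=pp'=p+p'\ge4 .
\]
In particular $p<\ph\le p+2$ when $p\ge2$.

A $q$-partition $\Gt$ divides $V$ into nonempty clusters $V_0,\dots,V_{q-1}$. With unit masses, put $n_j=|V_j|$ and $\ub_j=\one_{V_j}/\sqrt{n_j}$, and let $\mathrm{cut}(V_j)$ be the total weight leaving $V_j$. The quantities in \eqref{eq:source} are
\[
\mathrm{modaldist}_G(\Gt)^2=\frac1{q(n-q)}\sum_j\|\ub_j-P\ub_j\|_2^2,\qquad
\mathrm{avgrelout}_G(\Gt)^2=\frac1q\sum_j\frac{\mathrm{cut}(V_j)^2}{n_j}.
\]
The number $|L\one_{V_j}(x)|$ is the \emph{crossing degree} of $x$, that is, the weight joining $x$ to the other side of the cut. The crossing degrees on each side add up to $\mathrm{cut}(V_j)$. Hence, as in \cite[Lemma~1]{ZSBB},
\begin{equation}\label{eq:res}
\|L\ub_j\|_2^2\le2\,\mathrm{cut}(V_j)^2/n_j .
\end{equation}
Together, \eqref{eq:l2} and \eqref{eq:res} give \eqref{eq:source}.

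\section{Mode-based Representation of Clusters in $\ell_p$}\label{sec:main}

\subsection{Qualitative Description}

The proof of \eqref{eq:l2} uses only orthogonality, which gives no dimension-free control of $P$ in $\ell_p$. For large $p$, two features of a graph narrow the gap between $\lambda_{q-1}$ and $\lambda_q$, one from each side.

First, a well-connected cluster may have a tail of layers whose sizes decrease geometrically. A mode with eigenvalue $\lambda>0$ grows along the tail. Once $\lambda$ exceeds about $4\lambda_q/\ph$, the tip can dominate its $\ell_p$ norm. Second, a long chain of clusters of very different sizes can behave in $\ell_p$ as if its slow eigenvalues extended up to $2\lambda_{q-1}$. The two effects meet when $2\lambda_{q-1}=4\lambda_q/\ph$. The results below show that, to first order, no graph is worse than this.

\subsection{Theoretical Foundation}

\subsubsection{The Modal Inequality in $\ell_p$}

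\begin{proposition}\label{prop:lp}
Let $1<p<\infty$ and suppose that $\lambda_q>16\ph\,\lambda_{q-1}$. Then, for every $f$,
\begin{equation}\label{eq:lp}
\|f-Pf\|_p\le\frac{6\ph}{\lambda_q-16\ph\,\lambda_{q-1}}\,\|Lf\|_p .
\end{equation}
The same factor bounds $\|T\|_p$, and $\|P\|_p\le3\lambda_q/(\lambda_q-16\ph\,\lambda_{q-1})$.
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:lp}.
\end{proof}

For $f=\one_{V_j}$, this bounds the $\ell_p$ error in the representation of a cluster by the $\ell_p$ norm of its own crossing degrees. Nothing is assumed about the largest crossing degree, the internal connectivity of the cluster, or the rest of the partition.

\subsubsection{The Size of the Required Gap}

\begin{proposition}\label{prop:sharp}
There is an absolute constant $C_0$ with the following property. Let $1<p<\infty$ and
\[
\kappa_p=\frac{\ph}{2}\left(1+C_0\Big(\frac{\ln\ph}{\ph}\Big)^{1/3}\right).
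\]
If $\lambda_q>\kappa_p\lambda_{q-1}$, then, for every $f$,
\begin{equation}\label{eq:sharp}
\|f-Pf\|_p\le\frac{\kappa_p}{\lambda_q-\kappa_p\lambda_{q-1}}\,\|Lf\|_p .
\end{equation}
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:sharp}.
\end{proof}

\noindent\emph{Remarks on Proposition~\ref{prop:sharp}:}
\begin{enumerate}
\item[i.] When $\lambda_q/\lambda_{q-1}$ is large, a dimension-free inequality holds for $2\le p\le(2-\varepsilon)\lambda_q/\lambda_{q-1}$. By Proposition~\ref{prop:lower}, $2-\varepsilon$ cannot be replaced by $2+\varepsilon$.
\item[ii.] The proof gives $C_0=3\cdot10^4$, so Proposition~\ref{prop:lp} is the better bound for moderate $p$.
\end{enumerate}

\subsubsection{An Exponentially Weighted Modal Distance}

Using all the admissible exponents at once removes the hypothesis on the gap.

\begin{definition}[\emph{Weighted $q$-modal Distance}]
For $t\ge0$ and $Lf\ne0$, let
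\[
\mathcal E_t(f)=\sum_x\mu_x\,|(f-Pf)(x)|^2
\exp\left(t\lambda_q\min\left\{\frac{|(f-Pf)(x)|}{\|Lf\|_\infty},\frac1{\lambda_{q-1}}\right\}\right),
\]
where $1/0=\infty$. If $Lf=0$, let $\mathcal E_t(f)=0$. For a $q$-partition of a graph with unit masses, put
\[
\mathrm{modaldist}_{G,t}(\Gt)^2=\frac1{q(n-q)}\sum_j\mathcal E_t(\ub_j).
\]
\end{definition}

This distance is nondecreasing in $t$, and at $t=0$ it equals $\mathrm{modaldist}_G(\Gt)$.

\begin{proposition}\label{prop:exp}
There is an absolute constant $C_1$ such that, for every graph, every $f$ and $0\le t\le1/100$,
\begin{equation}\label{eq:exp}
\mathcal E_t(f)\le(1+C_1t)\,\|Lf\|_2^2/\lambda_q^2 .
\end{equation}
In particular, with unit masses, every $q$-partition satisfies
\[
\mathrm{modaldist}_{G,t}(\Gt)\le\frac{\sqrt{1+C_1t}}{\lambda_q}\sqrt{\frac2{n-q}}\;\mathrm{avgrelout}_G(\Gt).
\]
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:exp}.
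\end{proof}

\noindent\emph{Remarks on Proposition~\ref{prop:exp}:}
\begin{enumerate}
\item[i.] The case $t=0$ is \eqref{eq:source}, with the same constant.
\item[ii.] Let $\delta_j=\|L\one_{V_j}\|_\infty$, and consider the vertices at which $P\one_{V_j}$ differs from $\one_{V_j}$ by at least $\frac12$. By \eqref{eq:l2}, their total mass is at most $4\|L\one_{V_j}\|_2^2/\lambda_q^2$. Taking $t=1/100$ in \eqref{eq:exp} multiplies this bound by
\[
\Big(1+\frac{C_1}{100}\Big)\exp\left(-\frac{\lambda_q}{100\max\{2\delta_j,\lambda_{q-1}\}}\right).
\]
\end{enumerate}

\section{Mode Gradients on Individual Edges}\label{sec:barrier}

In this section the masses are unit. The barriers of \cite{ZSBB} are built from the \emph{aggregated resistance} $\breve r_{xy}=\sum_{k<q}(\mathbf u_k(x)-\mathbf u_k(y))^2$ of an edge $(x,y)$. Given a $q$-partition, let $\Ub=[\ub_0\cdots\ub_{q-1}]$, and let $\delta=\max_j\delta_j$ be the largest inter-cluster degree. Put
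\[
\nu=4+\ln n_{\min},\qquad\varepsilon_0=\frac{66\,\nu\,\delta}{\lambda_q\sqrt{n_{\min}}}.
\]

\begin{proposition}\label{prop:edges}
If $\lambda_q\ge32\nu\lambda_{q-1}$, then every row of $\Ub-P\Ub$ has Euclidean length at most $\varepsilon_0$. If also $\lambda_q\ge4\delta$, then $\sqrt{\breve r_{xy}}\le3\varepsilon_0$ on every intra-cluster edge, and
\[
\sqrt{\breve r_{xy}}\ge\sqrt{1/n_i+1/n_j}-2\varepsilon_0
\]
on every edge between distinct clusters $V_i$ and $V_j$. Both hypotheses hold when $\lambda_q\ge64\nu\delta$.
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:edges}.
\end{proof}

Since $\lambda_q\ge\lambda_{\rm in}$, the last condition removes the factor $n/n_{\min}$ from \eqref{eq:bds} and replaces $\ln n$ by $\nu$. If $\lambda_q\ge234\,\nu\delta\sqrt{n_{\max}/n_{\min}}$, where $n_{\max}$ is the largest cluster size, then $5\varepsilon_0<\sqrt{2/n_{\max}}$. A single threshold on the resistances then selects exactly the inter-cluster edges, however many clusters there are.

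\section{Results on Optimality}\label{sec:lower}

The examples in this section lie in the setting of \cite{ZSBB}: the graphs are connected, the masses are unit, and $f$ is the indicator of a cluster. For a $q$-partition, write
\[
\mathcal R_p=\lambda_q\,\frac{\|\one_{V_0}-P\one_{V_0}\|_p}{\|L\one_{V_0}\|_p}.
\]

\begin{proposition}\label{prop:lower}
The following hold for connected graphs with unit masses.
\begin{enumerate}
\item[i.] Let $\gamma>2$. For each sufficiently large $p$, the ratio $\mathcal R_p$ is unbounded over all graphs, integers $q$ and $q$-partitions with $\ph\,\lambda_{q-1}\le\gamma\lambda_q$.
\item[ii.] For every $1<p<\infty$ and $\varepsilon>0$, there is a graph with a $2$-partition for which $\lambda_1\le\varepsilon\lambda_2$ and $\mathcal R_p\ge\ph/4-\varepsilon$.
\item[iii.] For $t\ge8$, no constant in place of $1+C_1t$ makes \eqref{eq:exp} true, even for $q=2$ and $f=\one_{V_0}$.
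\end{enumerate}
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:lower}.
\end{proof}

For $\gamma<2$, Proposition~\ref{prop:sharp} bounds the ratio in part~i by $(1+o(1))\,p/(2-\gamma)$. So the transition from bounded to unbounded occurs at $\gamma=2$. Part~ii shows that the numerator $\kappa_p$ in \eqref{eq:sharp} is asymptotically within a factor $2$ of the best possible.

\section{Conclusion}\label{sec:concl}

We extended the mean-square description of clusters by Laplacian modes to $\ell_p$, uniformly in the graph and in the number of clusters. For large gaps, the extension holds up to $p\approx2\lambda_q/\lambda_{q-1}$ and in general no further. It yields an exponentially weighted form of \eqref{eq:source} and a guarantee for each barrier edge. We have not determined the exact threshold for a fixed $p$, nor closed the factor $2$ in the numerator of \eqref{eq:sharp}.

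\appendix

Throughout the Appendix, $a=\lambda_{q-1}$, $b=\lambda_q$ and $\beta=4b/\ph$. Note that $\beta\le b$.

\subsection{Proof of Proposition~\ref{prop:lp}}\label{app:lp}

Call a matrix $K$ \emph{Markov} if its entries are nonnegative, its rows sum to one and $\mu_xK_{xy}=\mu_yK_{yx}$. Such a matrix is a contraction on every $\ell_p$. The matrices $H_t=e^{-tL}$ and $r(r+L)^{-1}=\int_0^\infty re^{-rt}H_t\,dt$, $r>0$, are Markov. For a function $\Phi$ of two vertices, write $\E_K[\Phi]=\sum_{x,y}\mu_xK_{xy}\Phi(x,y)$.

Given $f$, write $f=Fe^{i\vartheta}$ with $F=|f|$, and set
\[
J=F^{p-1}e^{i\vartheta},\qquad Q=F^{p/2},\qquad g=Qe^{i\vartheta},\qquad\Delta(x,y)=\vartheta_y-\vartheta_x .
\]
If $\|f\|_p=1$, then $\ip fJ=\|J\|_{p'}=\|g\|_2=1$. The first lemma is the Stroock--Varopoulos inequality, which we prove for completeness.

\begin{lemma}\label{lem:sv}
For every $f$ we have $\re\ip{Lf}J\ge(4/\ph)\ip{Lg}g\ge\beta\|(I-P)g\|_2^2$.
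\end{lemma}
\begin{proof}
An edge $(x,y)$ contributes to $\re\ip{Lf}J$ its weight times
\[
(F_x-F_y)(F_x^{p-1}-F_y^{p-1})+(F_x^{p-1}F_y+F_y^{p-1}F_x)(1-\cos\Delta).
\]
It contributes to $\ip{Lg}g$ its weight times $(Q_x-Q_y)^2+2Q_xQ_y(1-\cos\Delta)$. By Cauchy--Schwarz,
\[
(Q_x-Q_y)^2=\Big(\frac p2\int_{F_y}^{F_x}t^{p/2-1}dt\Big)^2\le\frac{\ph}{4}(F_x-F_y)(F_x^{p-1}-F_y^{p-1}).
\]
By the arithmetic-geometric mean inequality,
\begin{equation}\label{eq:amgm}
2Q_xQ_y\le F_x^{p-1}F_y+F_y^{p-1}F_x .
\end{equation}
As $\ph\ge4$, the first inequality follows. The second follows by expanding $g$ in the modes.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $K$ be Markov, $S\subseteq V$ and $|\omega|=1$. Let $c$ be the function equal to $\omega$ on $S$ and to $1$ elsewhere. Put $v=g\one_S$ and $m=\|v\|_2^2$. Then
\[
\ip{KF}{F^{p-1}}-\re\ip{cKf}J\ge(1-\re\omega)\,m-2\ip{(I-K)v}v .
\]
\end{lemma}
\begin{proof}
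The left side equals $\E_K[F_x^{p-1}F_y(1-\re(c_xe^{i\Delta}))]$, a sum of nonnegative terms. Keep only the terms with $x,y\in S$, and write $\omega=e^{i\alpha}$ and $W=|v|$. Apply the arithmetic-geometric mean inequality to the terms $(x,y)$ and $(y,x)$, using
\[
(1-\cos(\alpha+\Delta))(1-\cos(\alpha-\Delta))=(\cos\Delta-\cos\alpha)^2 .
\]
This shows that the left side is at least $\E_K[W_xW_y(\cos\Delta-\cos\alpha)]$. Put $\Xi=\ip{(I-K)v}v$. Then $\E_K[W_xW_y\cos\Delta]=m-\Xi$ and $m-\Xi\le\E_K[W_xW_y]\le m$. The lower bound is therefore at least $(1-\cos\alpha)m-2\Xi$.
\end{proof}

If $\|f\|_p=1$, then $\ip{KF}{F^{p-1}}\le1$ by H\"older's inequality. Taking $S=V$ in Lemma~\ref{lem:pair} gives $\re(\omega\ip{f-Kf}J)\ge-2\ip{(I-K)g}g$ for every $\omega$. Hence
\begin{equation}\label{eq:upper}
|\ip{f-Kf}J|\le2\ip{(I-K)g}g .
\end{equation}

\begin{lemma}\label{lem:contour}
Let $a<r<b$ and $d_0>0$. Suppose that $\|(L-z)f\|_p\ge d_0\|f\|_p$ for all $f$ and all $z\in\mathbb C$ with $|z|=r$. Then $\|P\|_p\le r/d_0$ and $\|T\|_p\le1/d_0$. In particular $\|f-Pf\|_p\le\|Lf\|_p/d_0$.
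\end{lemma}
\begin{proof}
Computing residues on each mode gives
\[
P=\frac1{2\pi i}\oint_{|z|=r}(z-L)^{-1}dz,\qquad T=\frac1{2\pi i}\oint_{|z|=r}(L-z)^{-1}\frac{dz}z .
\]
Take norms and use $TL=I-P$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lp}]
Let $r=\beta/8$. The hypothesis says that $8a<r$, and clearly $r<b$. Let $|z|=r$, $\|f\|_p=1$, $h=(L-z)f$ and $d=\|h\|_p$. By Lemma~\ref{lem:sv},
\[
\|(I-P)g\|_2^2\le(r+d)/\beta .
\]
Take $K=r(r+L)^{-1}$. Applying $K$ to $(r+L)f=(r+z)f+h$ and rearranging gives $(r+z)(f-Kf)=zf+Kh$. Pair this identity with $J$ and use \eqref{eq:upper}. The eigenvalues of $I-K$ are at most $a/r$ on the first $q$ modes and at most $1$ on the others, so
\[
r-d\le2r\,|\ip{f-Kf}J|\le4r\Big(\frac ar+\frac{r+d}\beta\Big)=4a+\frac{r+d}2 .
\]
Thus $d\ge(r-8a)/3=(b-16\ph a)/(6\ph)$. Lemma~\ref{lem:contour} gives all three claims.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

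The main step is to show that, for an approximate eigenvector $f$, projecting $Q$ onto the first $q$ modes is almost the same as restricting $Q$ to a set $S$. Lemma~\ref{lem:pair} then treats $S$ and its complement separately.

\begin{proof}
We bound $\|T\|_p$. Since $T$ is self-adjoint, $\|T\|_p=\|T\|_{p'}$, so we may assume $1<p\le2$. Put $\eta=8\ln\ph/\ph$ and $C_0=3\cdot10^4$, so that $\kappa_p=\frac12\ph\,(1+15000\,\eta^{1/3})$. If $\eta^{1/3}>1/440$, then $\kappa_p\ge16\ph$ and Proposition~\ref{prop:lp} gives the result. Assume from now on that $\eta^{1/3}\le1/440$.

The hypothesis implies $a<\beta/2$. Set
\[
r=a+\beta/2,\qquad\Lambda=2\beta,\qquad s=\eta/\Lambda=(\ln\ph)/b,\qquad\tau=\eta^{2/3}/\Lambda .
\]
Then $a<r<\beta\le b$, and
\begin{equation}\label{eq:times}
as\le\eta,\qquad e^{-bs}=1/\ph\le\min\{\eta,1/4\}.
\end{equation}
Let $|z|=r$, $\|f\|_p=1$, $h=(L-z)f$ and $d=\|h\|_p$. We claim that
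\begin{equation}\label{eq:goal}
d\ge\beta/2-a-110\,\beta\eta^{1/3}.
\end{equation}
Since $(1-220\eta^{1/3})^{-1}\le1+440\eta^{1/3}$, the right side is at least $b/\kappa_p-a>0$. So \eqref{eq:goal} and Lemma~\ref{lem:contour} prove the proposition.

To prove \eqref{eq:goal} we may assume $d\le\beta$. Then $\|Lf\|_p\le\Lambda$, and therefore
\begin{equation}\label{eq:slow}
\|f-H_tf\|_p\le\Lambda t\qquad(t\ge0).
\end{equation}

\emph{Step 1: the modulus changes slowly.} Let $Q^{(t)}=(H_tF)^{p/2}$. Since $H_tF\ge|H_tf|$, we have $(F-H_tF)_+\le|f-H_tf|$. By convexity of the $p$-th power, H\"older's inequality and \eqref{eq:slow},
\[
\big\|\big(Q^2-(Q^{(t)})^2\big)_+\big\|_1\le p\,\ip{F^{p-1}}{|f-H_tf|}\le2\Lambda t .
\]
Because $\|Q^{(t)}\|_2\le\|Q\|_2$, the negative part is no larger in $\ell_1$. Using also $(Q^{(t)}-Q)^2\le|(Q^{(t)})^2-Q^2|$, we get
\begin{equation}\label{eq:mod}
\big\|\big((Q^{(t)})^2-Q^2\big)_+\big\|_1\le2\Lambda t,\qquad\|Q^{(t)}-Q\|_2^2\le4\Lambda t .
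\end{equation}

\emph{Step 2: projection is close to restriction.} Let $u=H_sQ$. Expanding in the modes and using \eqref{eq:times},
\[
\|u-PQ\|_2\le\eta,\qquad\ip u{Q-u}=\ip{(H_s-H_{2s})Q}Q\le\eta .
\]
Since $p\le2$, Jensen's inequality gives $0\le u\le Q^{(s)}$. Hence $u(u-Q)_+\le((Q^{(s)})^2-Q^2)_+$ at every vertex. By \eqref{eq:mod},
\[
\|u(Q-u)\|_1=\ip u{Q-u}+2\|u(u-Q)_+\|_1\le5\eta .
\]
Define $S=\{x:u(x)>Q(x)/2\}$, $W=Q\one_S$ and $m=\|W\|_2^2\in[0,1]$. At every vertex $|u-W|=\min\{u,|Q-u|\}$, so $\|u-W\|_2^2\le5\eta$. It follows that
\begin{equation}\label{eq:restrict}
\|W-PQ\|_2\le4\sqrt\eta .
\end{equation}

\emph{Step 3: the part on $S$.} Let $v=g\one_S$. Then
\[
\ip{(I-H_s)v}v=\ip{(I-H_s)W}W+\E_{H_s}[W_xW_y(1-\cos\Delta)].
\]
The first term is at most $as+\|(I-P)W\|_2^2\le17\eta$, by \eqref{eq:restrict}. By \eqref{eq:amgm}, symmetry and \eqref{eq:slow}, the second is at most
\[
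\E_{H_s}[F_x^{p-1}F_y(1-\cos\Delta)]=\ip{H_sF}{F^{p-1}}-\re\ip{H_sf}J\le\eta .
\]
By \eqref{eq:times}, $\ip{(I-H_s)v}v\ge\frac34\|(I-P)v\|_2^2$. Thus $\|(I-P)v\|_2^2\le24\eta$, and
\begin{equation}\label{eq:onS}
\ip{(I-H_\tau)v}v\le a\tau m+24\eta=\tau\big(am+48\beta\eta^{1/3}\big).
\end{equation}

\emph{Step 4: the part outside $S$.} We have $\|Q-W\|_2=\sqrt{1-m}$. For $0\le t\le\tau$, \eqref{eq:mod} and \eqref{eq:restrict} give $\|(I-P)Q^{(t)}\|_2\ge\sqrt{1-m}-6\eta^{1/3}$. Lemma~\ref{lem:sv}, applied to $H_tF$, therefore gives
\[
-\frac1p\frac{d}{dt}\|H_tF\|_p^p=\ip{LH_tF}{(H_tF)^{p-1}}\ge\beta\big(1-m-12\eta^{1/3}\big).
\]
Integrating, and using $X\le1+(X^p-1)/p$ for $X\ge0$, we obtain
\begin{equation}\label{eq:offS}
\ip{H_\tau F}{F^{p-1}}\le\|H_\tau F\|_p\le1-\beta\tau\big(1-m-12\eta^{1/3}\big).
\end{equation}

\emph{Step 5: combining the two parts.} We have
\[
H_\tau f-(1-z\tau)f=z\int_0^\tau(f-H_tf)\,dt-\int_0^\tau H_th\,dt .
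\]
By \eqref{eq:slow}, this vector has $\ell_p$ norm at most $\tau(\beta\eta^{1/3}+d)$. Choose $\omega$ with $\omega z=-r$, and let $c$ be as in Lemma~\ref{lem:pair}. Since $\ip{cf}J=\omega m+1-m$ and $\re z\le r$,
\begin{equation}\label{eq:test}
\re\ip{cH_\tau f}J\ge m\re\omega+\tau rm+(1-m)(1-\tau r)-\tau(\beta\eta^{1/3}+d).
\end{equation}
Insert \eqref{eq:onS}, \eqref{eq:offS} and \eqref{eq:test} into Lemma~\ref{lem:pair} with $K=H_\tau$. The terms without a factor $\tau$ cancel. Dividing by $\tau$ leaves
\[
d\ge(r-2a)\,m+(\beta-r)(1-m)-(96+12+1)\,\beta\eta^{1/3}.
\]
As $r-2a=\beta-r=\beta/2-a$, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exp}}\label{app:exp}

\begin{proof}
We may assume $\|Lf\|_\infty=1$. Put $X=b\,|f-Pf|$, $N=b/a\in[1,\infty]$, $Y=\min\{X,N\}$ and $M=\|Lf\|_2^2$. Then $b^2\mathcal E_t(f)=\sum_x\mu_xX_x^2e^{tY_x}$, and $\|X\|_2^2\le M$ by \eqref{eq:l2}.

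Call an integer $j\ge0$ \emph{admissible} if $j=0$ or $32(j+4)\le N$. For admissible $j$,
\[
\sum_x\mu_xX_x^{j+2}\le\big(12(j+4)\big)^{j+2}M .
\]
For $j=0$ this was just noted. For $j\ge1$ it follows from \eqref{eq:lp} with $p=j+2$, because $\ph\le j+4$ and $\|Lf\|_p^p\le M$.

Given $k\ge1$, let $j$ be the largest admissible integer in $[0,k]$. If $j<k$, then $N<32(j+5)\le32(k+4)$. In either case $Y^k\le(32(k+4))^{k-j}X^j$, so
\[
\sum_x\mu_xX_x^2Y_x^k\le144\,(k+4)^2\big(32(k+4)\big)^kM .
\]
Expand the exponential and use $(k+4)^k\le e^{k+4}k!$ to get
\[
b^2\mathcal E_t(f)\le M\Big(1+144\,e^4\sum_{k\ge1}(k+4)^2(32et)^k\Big).
\]
Since $32e<100$, the series is at most an absolute constant times $t$ for $0\le t\le1/100$. This proves \eqref{eq:exp}. For the second claim, take $f=\ub_j$, use \eqref{eq:res} and sum over $j$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:edges}}\label{app:edges}

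\begin{proof}
Let $\xi\in\mathbb R^q$ be a unit vector and $f=\Ub\xi$. Only inter-cluster edges contribute to $Lf$. Their Laplacian has absolute row and column sums at most $2\delta$, so $\|Lf\|_p\le2\delta\|f\|_p$ for all $p$. With $p=2$, the min-max principle gives $a\le2\delta$. This proves the last sentence of the proposition.

Take $p=2+\ln n_{\min}$, so that $\ph\le\nu$. Since $\|f\|_2=1$ and $\|f\|_\infty\le n_{\min}^{-1/2}$, we have $\|f\|_p\le n_{\min}^{1/p-1/2}\le e/\sqrt{n_{\min}}$. By \eqref{eq:lp},
\[
\|f-Pf\|_\infty\le\|f-Pf\|_p\le\frac{12\nu}b\cdot\frac{2e\delta}{\sqrt{n_{\min}}}\le\varepsilon_0 .
\]
Maximizing over $\xi$ gives the bound on the rows.

Let $U=[\mathbf u_0\cdots\mathbf u_{q-1}]$. If $b\ge4\delta$, then $\|f-Pf\|_2\le\frac12$ for every $\xi$, by \eqref{eq:l2}. So the singular values of the square matrix $\Ub^{\mathsf T}U$ lie in $[\sqrt3/2,1]$. For $w=\one_{\{x\}}-\one_{\{y\}}$ we have $\breve r_{xy}=\|U^{\mathsf T}w\|_2^2$, and hence
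\[
\tfrac{\sqrt3}2\sqrt{\breve r_{xy}}\le\|\Ub^{\mathsf T}Pw\|_2\le\sqrt{\breve r_{xy}} .
\]
By the row bound, $\Ub^{\mathsf T}Pw$ is within $2\varepsilon_0$ of $\Ub^{\mathsf T}w$. The latter vector is zero for an intra-cluster edge, and has length $\sqrt{1/n_i+1/n_j}$ for an edge between $V_i$ and $V_j$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\emph{Reduction to rational masses.} It suffices to give examples with rational masses. Indeed, scale all masses and weights by a common factor so that the masses are integers. Replace each vertex $x$ by $\mu_x$ copies of unit mass. Join each copy of $x$ to each copy of $y\ne x$ with weight $A_{xy}/(\mu_x\mu_y)$, and join copies of the same vertex with a very large weight. On functions that are constant on each set of copies, the Laplacian and the norms are unchanged. On the orthogonal complement, the eigenvalues are as large as we wish. So $\lambda_{q-1}$, $\lambda_q$ and the ratios in the proposition are preserved.

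\emph{Weighted paths.} For rational $\rho>1$ and for $\sigma>0$, let $\mathcal C(\rho,\sigma,R)$ be the path on $\{0,\dots,R\}$ with mass $\rho^{-k}$ at $k$ and weight $\sigma\rho^{-k}$ on the edge $(k,k+1)$. Its Laplacian is
\begin{equation}\label{eq:path}
(L_{\mathcal C}f)(k)=\sigma\rho\big(f(k)-f(k-1)\big)+\sigma\big(f(k)-f(k+1)\big),
\end{equation}
where $f(-1)=f(0)$ and $f(R+1)=f(R)$. It acts on the differences $f(k+1)-f(k)$ as a tridiagonal Toeplitz matrix. Its nonzero eigenvalues are therefore $\sigma(\rho+1-2\sqrt\rho\cos\frac{j\pi}{R+1})$, $1\le j\le R$. They lie between
\[
\Gamma=\sigma(\sqrt\rho-1)^2\quad\text{and}\quad\sigma(\sqrt\rho+1)^2 .
\]
At interior vertices, $f(k)=y^k$ satisfies $L_{\mathcal C}f=\chi(y)f$, where $\chi(y)=\sigma(y-1)(\rho/y-1)$. On $[1,\sqrt\rho]$ the function $\chi$ increases from $0$ to $\Gamma$. If $\Gamma$ is held fixed, then
\begin{equation}\label{eq:limit}
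\chi(\rho^{1/p})=\Gamma\,\frac{(\rho^{1/p}-1)(\rho^{1/p'}-1)}{(\sqrt\rho-1)^2}\longrightarrow\frac{4\Gamma}{\ph}\qquad\text{as }\rho\downarrow1 .
\end{equation}

\begin{proof}[Proof of part i]
\emph{Parameters.} For $p>4$, set
\[
D=\lceil p^2\rceil,\qquad\zeta=D^{1-2/p},\qquad\theta_*=D+1+\zeta+D/\zeta,\qquad\Gamma=(1-1/p)\,\ph\,\theta_*/4 .
\]
Then $\sqrt D<\zeta<D^{1/p'}$ and $\theta_*\le2(D+1)$. Also $\theta_*/D\to2$ as $p\to\infty$. Hence, for all large $p$,
\begin{equation}\label{eq:param}
\ph\,(\sqrt D+1)^2\le\gamma\Gamma,\qquad\Gamma>4(D+1).
\end{equation}
Fix such a $p$. By \eqref{eq:limit} we can choose a rational $\rho>1$, with $\sigma=\Gamma/(\sqrt\rho-1)^2$, and then an integer $R_0$, such that
\[
\theta_0:=(1-2\rho^{-R_0})\,\theta_*>\chi(\rho^{1/p}).
\]
All of these numbers now stay fixed.

\emph{The graph.} For $R>R_0$ and $M\ge1$, let $\mathcal C=\mathcal C(\rho,\sigma,R)$ and $\mathcal B=\mathcal C(D,1,M)$. The graph has vertices $(k,i)\in\mathcal C\times\mathcal B$ of mass $\rho^{-k}D^{-i}$. Join $(k,i)$ to $(k+1,i)$ with weight $\sigma\rho^{-k}D^{-i}$. For $k\le R_0$, join $(k,i)$ to $(k,i+1)$ with weight $\rho^{-k}D^{-i}$. Then
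\[
L=L_{\mathcal C}\otimes I+E\otimes L_{\mathcal B},
\]
where $E$ is multiplication by the indicator of $\{0,\dots,R_0\}$. Take $q=M+1$ and $V_i=\mathcal C\times\{i\}$. Thus $\one_{V_0}=\one\otimes e_0$, where $e_0$ is the indicator of $0\in\mathcal B$.

If $L_{\mathcal B}v=\theta v$, then $L(\varphi\otimes v)=((L_{\mathcal C}+\theta E)\varphi)\otimes v$. The smallest eigenvalue of $L_{\mathcal C}+\theta E$ is at most $\theta\le(\sqrt D+1)^2<\Gamma/2$, and the others are at least $\Gamma$. So $\lambda_{q-1}\le(\sqrt D+1)^2$ and $\lambda_q\ge\Gamma$. By \eqref{eq:param}, $\ph\,\lambda_{q-1}\le\gamma\lambda_q$. The norms $\|\one_{V_0}\|_p$ and $\|L\one_{V_0}\|_p=\|E\one\|_p\|L_{\mathcal B}e_0\|_p$ are bounded independently of $R$ and $M$. It remains to show that $\|P\one_{V_0}\|_p$ is unbounded.

\emph{The limit $M\to\infty$.} For complex $|\theta|<\Gamma/2$, a Neumann series shows that
\[
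\Pi(\theta)=\frac1{2\pi i}\oint_{|z|=\Gamma/2}(z-L_{\mathcal C}-\theta E)^{-1}dz
\]
is well defined and holomorphic. For real $\theta\in[0,\Gamma/2)$ it is the orthogonal projection onto the lowest eigenvector of $L_{\mathcal C}+\theta E$. Write $\Pi(\theta)\one=\sum_{j\ge0}\theta^j\varphi_j$. The $\varphi_j$ do not depend on $M$. Expanding $e_0$ in eigenvectors of $L_{\mathcal B}$ gives
\[
P\one_{V_0}=\sum_{j\ge0}\varphi_j\otimes L_{\mathcal B}^je_0 .
\]

Let $\psi$ be the sequence on $\{0,1,2,\dots\}$ with $\psi(0)=1$ that solves the recurrence $L_{\mathcal B}\psi=\theta_*\psi$ for the infinite path. It is a linear combination of $(-\zeta)^i$ and $(-D/\zeta)^i$. Since $D/\zeta<\zeta<D^{1/p'}$, the number $\Psi=(\sum_{i\ge0}D^{-i}|\psi(i)|^{p'})^{1/p'}$ is finite. It depends on neither $R$ nor $M$.

On the finite path $\mathcal B$, the equation $L_{\mathcal B}\psi=\theta_*\psi$ holds at every vertex except possibly $M$. The vector $L_{\mathcal B}^je_0$ is supported on $\{0,\dots,j\}$. By induction, $\ip{L_{\mathcal B}^je_0}\psi=\theta_*^j$ for $j\le M$. Moreover $I-L_{\mathcal B}/(D+1)$ is Markov, so $|\ip{L_{\mathcal B}^je_0}\psi|\le(2D+2)^j\Psi$ for all $j$. Since $2D+2<\Gamma/2$, H\"older's inequality in the second coordinate and dominated convergence give
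\begin{equation}\label{eq:Mlimit}
\Psi\,\|P\one_{V_0}\|_p\ge\Big\|\sum_j\ip{L_{\mathcal B}^je_0}\psi\,\varphi_j\Big\|_p\longrightarrow\|\Pi(\theta_*)\one\|_p\qquad\text{as }M\to\infty .
\end{equation}

\emph{The limit $R\to\infty$.} Let $\varphi=\Pi(\theta_*)\one$. By the Perron--Frobenius theorem, it is a positive eigenvector of $L_{\mathcal C}+\theta_*E$ for the lowest eigenvalue $\lambda\le\theta_*$.

We first check that $\lambda\ge\theta_0$. Let $v$ be a unit vector, and let $v_1$ be its component orthogonal to the constants. The vertices beyond $R_0$ carry at most a fraction $\rho^{-R_0}$ of the mass, so $\|(I-E)v\|_2^2\le2\rho^{-R_0}+2\|v_1\|_2^2$. As $\Gamma\ge2\theta_*$,
\[
\ip{(L_{\mathcal C}+\theta_*E)v}v\ge\Gamma\|v_1\|_2^2+\theta_*\big(1-2\rho^{-R_0}-2\|v_1\|_2^2\big)\ge\theta_0 .
\]

Next we bound $\varphi(R_0)$ from below. For $k\le R_0$,
\[
\sigma\rho^{-k}\big(\varphi(k)-\varphi(k+1)\big)=\sum_{l\le k}\rho^{-l}(L_{\mathcal C}\varphi)(l)=(\lambda-\theta_*)\sum_{l\le k}\rho^{-l}\varphi(l)\le0 ,
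\]
so $\varphi$ is nondecreasing on $\{0,\dots,R_0\}$. Let $Z=\|\one\|_2^2$. We have $\Gamma\|\one-\varphi\|_2^2\le\ip{(L_{\mathcal C}+\theta_*E)\one}\one\le\theta_*Z$, so $\ip\varphi\one=Z-\|\one-\varphi\|_2^2\ge Z/2$. Pairing the eigenvalue equation with $\one$ gives
\[
\theta_*\varphi(R_0)Z\ge\theta_*\ip{E\varphi}\one=\lambda\ip\varphi\one\ge\theta_0Z/2 .
\]
Thus $\varphi(R_0)\ge\theta_0/(2\theta_*)$.

Finally, choose $y\in(1,\sqrt\rho)$ with $\chi(y)=\lambda$, and put $\tilde y=\rho/y$. Since $\lambda\in[\theta_0,\theta_*]$, the number $y$ lies in a compact subset of $(\rho^{1/p},\sqrt\rho)$ that does not depend on $R$. Solving $L_{\mathcal C}\varphi=\lambda\varphi$ on $\{R_0+1,\dots,R\}$ gives, for some $c>0$,
\[
\varphi(k)=c\big[(\tilde y-1)\,y^{k-R}-(y-1)\,\tilde y^{\,k-R}\big],\qquad R_0\le k\le R .
\]
Therefore
\[
\|\varphi\|_p\ge\rho^{-R/p}\varphi(R)\ge\rho^{-R/p}\,\frac{\tilde y-y}{\tilde y-1}\,y^{R-R_0}\varphi(R_0)\longrightarrow\infty\qquad\text{as }R\to\infty .
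\]
By \eqref{eq:Mlimit}, choosing first $R$ and then $M$ large makes $\|P\one_{V_0}\|_p$ arbitrarily large.
\end{proof}

\begin{proof}[Proof of parts ii and iii]
Let $V_0$ and $V_1$ be two copies of $\mathcal C=\mathcal C(\rho,\sigma,R)$, and let $w\ge0$ be a nonzero function on $\mathcal C$. Join the two copies of $k$ with weight $\theta\rho^{-k}w(k)$, and take $q=2$. Then $L\one_{V_0}$ equals $\theta w$ on $V_0$ and $-\theta w$ on $V_1$, and $\lambda_2\ge\Gamma$. As $\theta\downarrow0$, we have $\lambda_1\to0$, and $T$ converges to the pseudoinverse $L_{\mathcal C}^+$ acting on each copy. Hence, on the two copies,
\begin{equation}\label{eq:two}
\theta^{-1}(\one_{V_0}-P\one_{V_0})\longrightarrow\pm L_{\mathcal C}^+w .
\end{equation}

For part ii, take $w(k)=\rho^{k/p}$, so that $\|w\|_p^p=R+1$. By \eqref{eq:path}, $L_{\mathcal C}w=\chi(\rho^{1/p})w+w_1$, where $w_1$ is supported on $\{0,R\}$ and $\|w_1\|_p$ is bounded as $R\to\infty$. The mass-weighted mean $\overline w$ of $w$ is also bounded. Proposition~\ref{prop:lp} with $q=1$ gives $\|L_{\mathcal C}^+\|_p\le6\ph/\Gamma$. From
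\[
\chi(\rho^{1/p})\,L_{\mathcal C}^+w=w-\overline w-L_{\mathcal C}^+w_1
\]
we conclude that $\|L_{\mathcal C}^+w\|_p/\|w\|_p\to1/\chi(\rho^{1/p})$ as $R\to\infty$. By \eqref{eq:limit} and \eqref{eq:two}, part ii follows on taking $\rho$ close to $1$, then $R$ large, then $\theta$ small.

For part iii, take $\rho=4$, $\sigma=1$ and $w=\one_{\{0\}}$. Then $\Gamma=1$, and the total mass $Z$ of $\mathcal C$ is less than $4/3$. The function $\phi=L_{\mathcal C}^+w$ satisfies $L_{\mathcal C}\phi=w-1/Z$ and $|\phi(0)|\le\|\phi\|_2\le1$. Summing this equation against the masses of the vertices beyond $k$ gives
\[
\phi(k)-\phi(k+1)=\frac{4^k}Z\sum_{l=k+1}^R4^{-l}\ge\frac3{16}\qquad(k<R).
\]
So $|\phi(R)|\ge3R/16-1$. For $f=\one_{V_0}$ we have $\|Lf\|_\infty=\theta$ and $\|Lf\|_2^2=2\theta^2$. By \eqref{eq:two},
\[
\liminf_{\theta\downarrow0}\frac{\lambda_2^2\,\mathcal E_t(f)}{\|Lf\|_2^2}\ge4^{-R}\phi(R)^2e^{t|\phi(R)|}.
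\]
For $t\ge8$ we have $3t/16>\ln4$, so the right side tends to infinity with $R$.
\end{proof}

\end{document}
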